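\documentclass[twoside,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{microtype}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Sub}{\widehat{\mathrm{Flat}}{}'_{A|B}(P)}

\begin{document}

\title[The rank of a sub-flattening]
{A short proof of the rank theorem for phylogenetic sub-flattenings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Sumner's theorem that, under the $k$-state general Markov model, the sub-flattening of a split with parsimony score $r$ has rank at most $r(k-1)+1$, with equality generically.
Row reduction turns the sub-flattening into a covariance matrix, whose exact rank we find by deleting the vertices of the tree one at a time.
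The original definition of ``generic'' is slightly too weak for the equality to hold.
We supply the missing condition on internal edges and show that it is necessary as well as sufficient.
\end{abstract}
\maketitle

\section{Introduction}

A central task of phylogenetics is to recover an evolutionary tree from aligned molecular sequences, usually on the assumption that each site evolves by a Markov process along the tree (see \cite{semple} for an introduction).
One algebraic approach tests candidate edges separately.
The site pattern probabilities are arranged into a matrix, called a ``flattening'', which has low rank when the candidate edge is present \cite{allman,eriksson}.

Flattenings grow exponentially with the number of taxa.
Sumner \cite{sumner} found that, after a change of coordinates, a sub-matrix with only quadratically many entries will serve the same purpose.
His main theorem \cite[Theorem~2]{sumner} expresses the rank of this ``sub-flattening'' through a parsimony score, and it underlies the inference method evaluated in \cite{stevenson}.

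The only earlier proof we know is the original one.
It follows the transformed coordinates through two kinds of divergence event, collapses and relabels the tree, invokes a theorem on the non-existence of linear phylogenetic invariants, and concludes with Fitch's algorithm.

In this paper we replace that argument by one induction, which gives the upper and lower bounds together and needs nothing beyond the formula for inverting a block matrix.
The idea is to consider the covariance matrix of the states at \emph{all} vertices, hidden as well as observed.
The inverse of this matrix has the shape of the tree, and that shape survives the elimination of a leaf.

In \S\ref{sec:background} we fix notation and describe related work.
In \S\ref{sec:cov} we express the sub-flattening through covariances and state the rank theorem, including a correction to its hypothesis.
In \S\ref{sec:discuss} we show that this correction is forced, and compare the two proofs.
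The induction is carried out in Appendix~\ref{append}.

\section{Background}
\label{sec:background}

Let $\kappa=\{1,\ldots,k\}$ be the state space, with $k\geq 2$, and put $d=k-1$.
Let $\cT$ be a binary tree with vertex set $V$, leaves $1,\ldots,L$, and a root $\rho$ which is not a leaf.
The root may have degree 2 or 3, and all other non-leaf vertices have degree 3.
We write $\bar v$ for the parent of $v$, and count each vertex among its own descendants.
An edge is \emph{internal} if neither of its ends is a leaf.

The general Markov model assigns a random state $X_v\in\kappa$ to each vertex.
The state $X_\rho$ has distribution $\pi$, and each edge $\bar v v$ carries a Markov matrix $M_v$ with unit column sums.
Given the states at all non-descendants of $v$, the distribution of $X_v$ is column $X_{\bar v}$ of $M_v$.
The site pattern distribution $P$ is the joint distribution of $X_1,\ldots,X_L$.

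A \emph{split} $A|B$ is a partition of the leaves into two non-empty sets.
Regard it as a two-colouring of the leaves.
Its \emph{parsimony score} $r$ is the least number of edges with differently coloured ends, over all extensions of this colouring to $V$.
Thus $r=1$ if $A|B$ is obtained by deleting an edge of $\cT$, and $r\geq 2$ otherwise.

Following \cite{sumner}, fix an invertible real $k\times k$ matrix $S$ with constant last row.
Rescaling $S$ affects no ranks, so we take this to be a row of ones.
Then
\begin{equation}
\label{eq:affine}
SM_vS^{-1}=\begin{pmatrix}T_v&t_v\\0&1\end{pmatrix},
\end{equation}
where $T_v$ is a $d\times d$ matrix with $\det T_v=\det M_v$.
The array $(S\otimes\cdots\otimes S)\cdot P$ has entries
\begin{equation}
\label{eq:q}
q_{i_1\ldots i_L}=\E\left[S_{i_1X_1}S_{i_2X_2}\cdots S_{i_LX_L}\right].
\end{equation}
Arrange these in a matrix, with rows indexed by the strings $(i_a)_{a\in A}$ and columns by the strings $(i_b)_{b\in B}$.
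The \emph{sub-flattening} $\Sub$ keeps those rows and columns whose strings have at most one symbol different from $k$.

The full matrix has generic rank $k^r$, by results of Casanellas and Fern\'andez-S\'anchez \cite{casanellas} and of Snyman, Fox and Bryant \cite{snyman}.
This does not determine the rank of the sub-matrix, but we share with \cite{snyman} the use of vertex cuts.
In particular, our Lemma~\ref{lem:cut} is their Corollary~1, which we prove directly.

Our other ingredients come from the theory of graphical models.
Treating the general Markov model as a system of linear regressions is an established technique \cite{anandkumar,zwiernik}, and the zero pattern in our Lemma~\ref{lem:inverse} appears in the work of Loh and Wainwright \cite{loh}.
The closest precedent for our Lemma~\ref{lem:prune} is due to Sullivant, Talaska and Draisma \cite{sullivant}.
For a Gaussian model on any undirected graph, they show that the rank of a covariance sub-matrix is at most the size of a smallest vertex cut, with equality on a dense open set of parameters.
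Lemma~\ref{lem:prune} is a block version for trees which has no exceptional set.
In that respect it resembles the theorem of Becker, Geiger and Meek \cite{becker} on conditional independence in Gaussian trees.
Finally, Gaussian elimination from the leaves of a tree is classical \cite{parter}.
None of these results is assumed in what follows.

\section{Reduction to covariances}
\label{sec:cov}

Let $Y_v\in\mathbb{R}^d$ consist of the first $d$ entries in column $X_v$ of $S$.
The rows of $S$ form a basis for the functions on $\kappa$.
Hence every function of $X_v$ is an affine function of $Y_v$, and $x^\top Y_v$ is a non-constant function of $X_v$ whenever $x\neq 0$.

For $A\subseteq V$, let $Y_A$ be the column obtained by stacking the vectors $Y_a$, $a\in A$.
Let $\Sigma$ be the covariance matrix of $Y_V$, with blocks $\Sigma_{uv}=\Cov(Y_u,Y_v)$ and sub-matrices $\Sigma_{AB}=\Cov(Y_A,Y_B)$.

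\begin{thm}
\label{thm:cov}
For every split, $\rank\Sub=1+\rank\Sigma_{AB}$.
\end{thm}

\begin{proof}
An index equal to $k$ contributes a factor of $1$ to \eqref{eq:q}.
So, with rows and columns suitably ordered,
\begin{equation}
\label{eq:moment}
\Sub=\begin{pmatrix}\E[Y_AY_B^\top]&\E[Y_A]\\ \E[Y_B]^\top&1\end{pmatrix}.
\end{equation}
Using the corner entry to clear the last row and column leaves $\E[Y_AY_B^\top]-\E[Y_A]\E[Y_B]^\top=\Sigma_{AB}$ in the upper left block.
\end{proof}

The rank theorem involves two conditions on the parameters.
The first is Definition~1 of \cite{sumner}.

\begin{mydef}
\label{def:generic}
The model is \emph{generic} if $\pi$ is strictly positive and every $M_v$ is invertible.
The edge $\bar vv$ is \emph{mixing} if $\kappa$ cannot be partitioned into two non-empty sets in such a way that each column of $M_v$ is supported within one of them.
\end{mydef}

A single strictly positive column makes an edge mixing.
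In particular, $M_v=e^{Qt}$ is invertible and gives a mixing edge for every irreducible rate matrix $Q$ and every $t>0$.

\begin{thm}
\label{thm:main}
Let $A|B$ be a split with parsimony score $r$ on $\cT$.
\begin{enumerate}[(i)]
\item For all parameter values, $\Sub$ has rank at most $r(k-1)+1$.
\item If the model is generic and its internal edges are mixing, the rank is exactly $r(k-1)+1$.
In particular, it is at least $2(k-1)+1$ when $A|B$ does not correspond to an edge of $\cT$.
\item If the model is generic and $A|B$ corresponds to an edge of $\cT$, the rank is exactly $k$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{append}.
\end{proof}

This is \cite[Theorem~2]{sumner}, except that (ii) is stated there without the mixing condition.
In that form it is false.
Indeed, the model with uniform $\pi$ and every $M_v$ equal to the identity is generic, but all of its vectors $Y_v$ coincide, so every split gives rank $k$.

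\section{Discussion}
\label{sec:discuss}

The mixing condition loses nothing: among generic models on an unrooted binary tree,\footnote{For $L\geq 3$, a root of degree 2 can be suppressed without changing $P$ or losing genericity. If its children are $u$ and $v$, with $u$ not a leaf, take $u$ as the new root and give the edge $uv$ the matrix $M_v\,\mathrm{diag}(\pi)M_u^\top\mathrm{diag}(M_u\pi)^{-1}$.} it holds precisely when the rank formula is valid for all splits.
Theorem~\ref{thm:main} gives one direction, and the other is as follows.

\begin{prop}
Suppose all non-leaf vertices have degree $3$ and some internal edge is not mixing.
Then some split with $r=2$ has a sub-flattening of rank less than $2(k-1)+1$.
\end{prop}

\begin{proof}
Let the edge be $\bar vv$, and put $W=\{\bar v,v\}$.
Deleting $W$ leaves four subtrees.
Let $A$ consist of the taxa in one subtree attached to $\bar v$ and one attached to $v$, and let $B$ consist of the rest, so that $r=2$.
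Given the states on $W$, the four subtrees are independent, and each depends only on the state at its point of attachment.
So $Y_A$ and $Y_B$ are conditionally independent, with conditional means affine in $Y_W$.
It follows that $\Sigma_{AB}=G\,\Sigma_{WW}H^\top$ for some matrices $G$ and $H$.

Take a partition of $\kappa$ showing that the edge is not mixing.
With probability one, $X_{\bar v}$ determines which part contains $X_v$.
This is a non-trivial affine relation between $Y_{\bar v}$ and $Y_v$, so $\rank\Sigma_{WW}<2d$.
Now apply Theorem~\ref{thm:cov}.
\end{proof}

Our proof also avoids a step of the original argument which does not hold in general.
Lemma~2 of \cite{sumner} asserts that the sub-flattening generically has full rank when every clade with at least two leaves meets both sides of the split.
The rooted tree
\[
\big(\,(((b,a),a),a),\ (((a,b),b),b)\,\big),
\]
where the letters indicate membership of $A$ or $B$, has this property.
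Full rank would be $4(k-1)+1$, but $r=3$.
A similar overcount in the formula of \cite{eriksson} for full flattenings was pointed out in \cite{snyman}.

We close with two remarks.
First, we use the assumption that $\cT$ is binary only in Lemma~\ref{lem:cut}.
The bound in (i) and the formula in (ii) therefore hold on multifurcating trees, with $r$ replaced by the least number of vertices separating $A$ from $B$.
Second, \eqref{eq:moment} explains the transformation rule of \cite[Corollary~1]{sumner}.
Further evolution acts independently at each leaf, replacing $Y_a$ by a vector whose conditional mean is an affine function of $Y_a$.
The sub-flattening is thus multiplied on each side by the matrix of an affine map.

\appendix
\numberwithin{equation}{section}
\section{Proof of Theorem~\ref{thm:main}}
\label{append}

We first compute ranks in any positive definite matrix whose inverse has the shape of a tree, and then check that our covariance matrix is of this kind.
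For the induction to work, $A$ and $B$ must be allowed to be arbitrary sets of vertices, which may overlap.

\begin{mydef}
Let $\cT$ be any tree, with vertex set $V$.
A symmetric positive definite matrix $K$ with $d\times d$ blocks $K_{uv}$, $u,v\in V$, is \emph{$\cT$-shaped} if, for $u\neq v$, the block $K_{uv}$ is invertible when $u$ and $v$ are adjacent and zero otherwise.
For $A,B\subseteq V$, a \emph{cut} is a set of vertices meeting every path from $A$ to $B$.
(A path includes its ends, and may be a single vertex.)
We write $c_\cT(A,B)$ for the least size of a cut.
\end{mydef}

\begin{lem}
\label{lem:prune}
If $K$ is $\cT$-shaped and $\Sigma=K^{-1}$, then $\rank\Sigma_{AB}=d\cdot c_\cT(A,B)$ for all $A,B\subseteq V$.
\end{lem}

\begin{proof}
We use induction on $|V|$, the case of one vertex being clear.
Let $v$ be a leaf with neighbour $u$, and let $\cT'$ be the tree on $U=V\setminus\{v\}$.
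Put $\Sigma'=\Sigma_{UU}-\Sigma_{Uv}\Sigma_{vv}^{-1}\Sigma_{vU}$.
Block inversion gives
\[
(\Sigma')^{-1}=K_{UU},\qquad
(\Sigma_{UU})^{-1}=K_{UU}-K_{Uv}K_{vv}^{-1}K_{vU}.
\]
These two matrices are positive definite, and they differ only in the diagonal block at $u$.
Both are therefore $\cT'$-shaped, and the induction hypothesis applies to both $\Sigma'$ and $\Sigma_{UU}$.
By the symmetry between $A$ and $B$, there are two cases.

\smallskip
\emph{Case 1: $v\in A\cap B$.}
Put $A'=A\setminus\{v\}$ and $B'=B\setminus\{v\}$.
Using the invertible block $\Sigma_{vv}$ to clear its row and column in $\Sigma_{AB}$ gives
\[
\rank\Sigma_{AB}=d+\rank\Sigma'_{A'B'}.
\]
Every cut contains $v$, so $c_\cT(A,B)=1+c_{\cT'}(A',B')$.
Now apply the induction hypothesis to $\Sigma'$.

\smallskip
\emph{Case 2: $v\notin B$.}
Put $A'=(A\setminus\{v\})\cup\{u\}$ if $v\in A$, and $A'=A$ otherwise.
Block row $v$ of the equation $K\Sigma=I$ gives
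\[
K_{vv}\Sigma_{vB}+K_{vu}\Sigma_{uB}=0.
\]
Since $K_{vv}$ and $K_{vu}$ are invertible, $\Sigma_{vB}$ and $\Sigma_{uB}$ have the same row space.
Hence $\rank\Sigma_{AB}=\rank\Sigma_{A'B}$.
A path from $A$ to $B$ which contains $v$ also contains $u$, so some smallest cut avoids $v$.
Moreover, removing $v$ from the paths from $A$ to $B$ produces exactly the paths from $A'$ to $B$.
Hence $c_\cT(A,B)=c_{\cT'}(A',B)$.
Now apply the induction hypothesis to $\Sigma_{UU}$.
\end{proof}

We return to the Markov model and its covariance matrix $\Sigma$.
Put $Z_\rho=Y_\rho$, and $Z_v=Y_v-T_vY_{\bar v}$ for $v\neq\rho$.
By \eqref{eq:affine}, the mean of $Y_v$ given the states at the non-descendants of $v$ is $T_vY_{\bar v}+t_v$.
Thus $Z_v$ has constant conditional mean, and is uncorrelated with every function of those states.
Therefore, if $w$ is not a descendant of $v$,
\begin{equation}
\label{eq:step}
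\Cov(Z_v,Z_w)=0\qquad\text{and}\qquad\Sigma_{vw}=T_v\Sigma_{\bar vw}.
\end{equation}
Note also that in a generic model every state has positive probability at every vertex, because an invertible matrix has no zero row.
In particular, each $\Sigma_{vv}$ is then positive definite.

\begin{lem}
\label{lem:inverse}
If the model is generic and every edge is mixing, then $\Sigma$ has a $\cT$-shaped inverse.
\end{lem}

\begin{proof}
By \eqref{eq:step}, the covariance matrix $D$ of the stacked vector $Z_V$ is block diagonal.
We claim that its blocks $D_v$ are positive definite.
This holds for $D_\rho=\Sigma_{\rho\rho}$.
For $v\neq\rho$, suppose that $x^\top Z_v$ has zero variance, and write $x^\top Y_v=f(X_v)$.
Then $X_{\bar v}$ determines $f(X_v)$ with probability one, so $f$ is constant on the support of each column of $M_v$.
As the edge is mixing, $f$ is constant on $\kappa$.
Hence $x=0$, which proves the claim.

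Now $Z_V=NY_V$, where $N$ is block triangular with identity blocks on the diagonal (list parents before children).
So $\Sigma$ has the positive definite inverse $K=N^\top D^{-1}N$, whose quadratic form is
\[
y^\top Ky=y_\rho^\top D_\rho^{-1}y_\rho+\sum_{v\neq\rho}(y_v-T_vy_{\bar v})^\top D_v^{-1}(y_v-T_vy_{\bar v}).
\]
The only non-zero blocks off the diagonal are $K_{v\bar v}=-D_v^{-1}T_v$ and their transposes, and these are invertible.
\end{proof}

\begin{lem}
\label{lem:cut}
A split $A|B$ of the leaves of a binary tree has parsimony score $r=c_\cT(A,B)$.
\end{lem}

\begin{proof}
In an optimal colouring, choose one end of each of the $r$ edges where the colour changes.
These vertices form a cut, so $c_\cT(A,B)\leq r$.

Conversely, delete a smallest cut.
No remaining component meets both $A$ and $B$, so each can be given a single colour which agrees with the split.
Restore the deleted vertices one at a time.
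Give a leaf its prescribed colour, and give any other vertex a colour which is most frequent among its neighbours coloured so far.
Since degrees are at most 3, each step creates at most one change of colour.
So $r\leq c_\cT(A,B)$.
\end{proof}

We can now deduce the three parts of Theorem~\ref{thm:main}, beginning with (ii).

\smallskip
\emph{Part (ii).}
For distinct leaves $a$ and $b$, \eqref{eq:step} gives $\Sigma_{ab}=T_a\Sigma_{\bar a\bar b}T_b^\top$, and the middle factor does not involve the matrices on the leaf edges.
Replacing those matrices by other invertible Markov matrices therefore multiplies $\Sigma_{AB}$ on each side by an invertible block diagonal matrix.
So we may assume that the leaf edges are mixing too.
Theorem~\ref{thm:cov} and the three lemmas then give
\[
\rank\Sub=1+\rank\Sigma_{AB}=1+d\cdot c_\cT(A,B)=1+r(k-1).
\]

\emph{Part (i).}
Every choice of parameters is a limit of choices in which $\pi$ is strictly positive and each $M_v$ is strictly positive and invertible.
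Part (ii) applies to these, and the rank of a matrix cannot increase in a limit.

\smallskip
\emph{Part (iii).}
Here $r=1$, so the rank is at most $k$ by (i).
Take $a\in A$ and $b\in B$, with most recent common ancestor $w$.
By repeated use of \eqref{eq:step}, $\Sigma_{ab}$ is obtained from $\Sigma_{ww}$ by multiplying on each side by invertible matrices.
Hence $\rank\Sigma_{AB}\geq\rank\Sigma_{ab}=d$, and Theorem~\ref{thm:cov} shows that the sub-flattening has rank at least $k$.
\qed

\end{document}
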